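# Wasserstein bounds for completely random measures by counting jumps

Claude

*Autonomous unpublished manuscript*

**Abstract:** Catalano, Lijoi and Prünster bounded the Wasserstein distance of order one between the masses that two completely random measures assign to a set. For measures with finite mean, no fixed atoms and no deterministic part, the distance lies between the absolute difference of the means and the $L^1$ distance between the tails of the Lévy intensities. This note derives their theorem from the definition of a Poisson process and Tonelli's theorem. The mass of a set is the integral over $u$ of the number of jumps larger than $u$, and a single Poisson process couples these counts optimally for all $u$ at once. The proof needs neither a compound Poisson approximation nor an inversion of the tails, and it dispenses with the original assumptions of infinite activity and diffuse intensities. In the same setting we determine when the upper bound is attained and give an exact expression for the distance.

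**Keywords and phrases:** Bayesian nonparametrics, completely random measures, coupling, Lévy intensity, Poisson process, Wasserstein distance.

## 1. Introduction

Many priors in Bayesian nonparametrics are built from completely random measures (CRMs), introduced by Kingman [10]. A CRM is specified through its Lévy intensity, whereas the law of the mass $\tilde\mu(A)$ of a set is seldom explicit. To compare two priors, or a prior and an approximation of it, one therefore needs estimates stated in terms of intensities. The main theorem of Catalano, Lijoi and Prünster [4, Theorem 1] is such an estimate, and it underlies their analysis of hazard rate mixtures. Its substantial part is the inequality

$$\mathcal W(\tilde\mu_1(A),\tilde\mu_2(A))\le\int_0^\infty|U_1(u)-U_2(u)|\,du,$$

where $U_i(u)$ is the expected number of jumps of $\tilde\mu_i$ in $A$ that exceed $u$.

The proof in [4] proceeds by compound Poisson approximation and rests on a bound of Mariucci and Reiß [15]. Later work has connected inequalities of this kind with optimal transport between Lévy measures. Catalano, Lavenant, Lijoi and Prünster [3] treat the quadratic cost and describe the optimal coupling on the half-line through the generalized inverses of the tails. Catalano and Lavenant [2] read the right-hand side above as an extended Wasserstein distance, and use it to compare the laws of entire CRMs. Inverse tails also drive the series of Ferguson and Klass [7] and the comonotonic coupling of Lévy processes in González Cázares, Kramer-Bang and Mijatović [8].

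These couplings compare the *sizes* of matched jumps. Here we compare the *numbers* of jumps above each level. These numbers are Poisson variables whose means are the tails themselves, so the desired bound appears directly. If $N$ is a Poisson process of rate one, the proof consists of the two identities

$$\tilde\mu_i(A)\overset{\mathrm d}{=}\int_0^\infty N(U_i(u))\,du,\qquad \mathbb E|N(a)-N(b)|=|a-b|.$$

Neither identity is claimed as new. Time changes of a unit Poisson process are classical; see Ethier and Kurtz [6, Chapter 6]. The second identity expresses the usual coupling of two Poisson variables, which also appears in [15]. The first is the Ferguson–Klass series integrated by parts, and related integrals occur in Mansuy [14] and Mai and Scherer [13]. In particular, the resulting coupling is the comonotonic one. The contribution is to observe that, in this form, both its marginal laws and the bound on its cost follow from the definitions.

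Section 2 fixes the notation. Section 3 states the theorem, compares its proof with the earlier arguments and adds two complements. All proofs are in Section 4, and Section 4.1 alone proves the theorem.

## 2. Background and preliminaries

Let $\mathbb X$ be a Polish space with Borel $\sigma$-algebra $\mathcal X$, and let $\mathbb R^+=(0,\infty)$. A Poisson random measure $\mathcal N$ with mean measure $\nu$ assigns to disjoint sets $B_1,\dots,B_k$ of finite $\nu$-measure independent Poisson counts with means $\nu(B_1),\dots,\nu(B_k)$. As in [4], the term CRM is reserved for measures without fixed atoms or deterministic part. Such a measure can be realized as

$$\tilde\mu(A)=\int_{\mathbb R^+\times A}s\,\mathcal N(ds,dy),\qquad A\in\mathcal X, \tag{1}$$

where $\mathcal N$ is a Poisson random measure on $\mathbb R^+\times\mathbb X$.

**Definition 1.** The mean measure $\nu$ of $\mathcal N$ is the *Lévy intensity* of $\tilde\mu$. The CRM has *finite mean* if $\int_{\mathbb R^+\times\mathbb X}s\,\nu(ds,dy)<\infty$. Its *tail* on $A\in\mathcal X$ is the function $U(u)=\nu((u,\infty)\times A)$, $u>0$.

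Since $s=\int_0^\infty\mathbf 1_{\{u<s\}}\,du$, Tonelli's theorem gives, for every $\sigma$-finite measure $m$ on $\mathbb R^+\times\mathbb X$,

$$\int_{\mathbb R^+\times A}s\,m(ds,dy)=\int_0^\infty m((u,\infty)\times A)\,du. \tag{2}$$

For a CRM with finite mean, $\nu$ and almost every realization of $\mathcal N$ are finite on all the sets $(1/n,\infty)\times\mathbb X$, so (2) applies to both. The tail $U$ is then finite, nonincreasing, right-continuous and integrable.

**Definition 2.** The *Wasserstein distance* $\mathcal W(Y_1,Y_2)$ between the laws of two integrable real random variables is the infimum of $\mathbb E|Z_1-Z_2|$ over all *couplings*, that is, over all pairs $(Z_1,Z_2)$ with $Z_i\overset{\mathrm d}{=}Y_i$ for $i=1,2$.

Throughout, $N=\{N(t)\mid t\ge0\}$ is a right-continuous Poisson process of rate one. Its increments are nonnegative, and hence

$$\mathbb E|N(a)-N(b)|=|a-b|,\qquad a,b\ge0. \tag{3}$$

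## 3. Wasserstein bounds for CRMs

### 3.1. General result

The following is Theorem 1 of [4], without the requirements that the intensities be diffuse and the CRMs infinitely active.

**Theorem 1.** *Let $\tilde\mu_1,\tilde\mu_2$ be CRMs as in (1), with finite mean and Lévy intensities $\nu_1,\nu_2$. Let $A\in\mathcal X$ and $U_i(u)=\nu_i((u,\infty)\times A)$. Then*

$$g_\ell(A)\le\mathcal W(\tilde\mu_1(A),\tilde\mu_2(A))\le g_u(A),$$

*where*

$$g_\ell(A)=|\mathbb E\tilde\mu_1(A)-\mathbb E\tilde\mu_2(A)|=\Big|\int_{\mathbb R^+}s\,\nu_1(ds\times A)-\int_{\mathbb R^+}s\,\nu_2(ds\times A)\Big|,$$

$$g_u(A)=\int_0^\infty|U_1(u)-U_2(u)|\,du.$$

Corollary 2 of [4] states that the upper bound is attained when the tails are ordered. The present proof also yields the converse.

**Corollary 2.** *Under the hypotheses of Theorem 1, $\mathcal W(\tilde\mu_1(A),\tilde\mu_2(A))=g_u(A)$ if and only if $U_1\le U_2$ on $\mathbb R^+$ or $U_2\le U_1$ on $\mathbb R^+$. In that case $g_u(A)=g_\ell(A)$.*

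### 3.2. Comparison with earlier arguments

The proof in [4, Section 6.1] cuts the two intensities at levels that leave the same mass $r$ above each. This is where diffuseness and infinite activity enter. It then separates small and large jumps by the subadditivity of $\mathcal W$, and represents the large jumps as compound Poisson sums. These are compared through the bound of [15] and the formula for $\mathcal W$ in terms of distribution functions. Finally $r\to\infty$, with a separate lemma to control the gap between the two cutting levels. None of these steps occurs in Section 4.1.

The shortest proof that we can assemble from [3, 7, 8] uses the jump times $\Gamma_k$ of $N$ and the generalized inverses $U_i^{-1}(t)=\sup\{u>0: U_i(u)\ge t\}$, with $\sup\emptyset=0$. It has four steps.

1. Show that the image of Lebesgue measure under $U_i^{-1}$, restricted to $\mathbb R^+$, is $\nu_i(ds\times A)$.
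2. Deduce from the mapping theorem, or from the Laplace functional, that $\sum_kU_i^{-1}(\Gamma_k)\overset{\mathrm d}{=}\tilde\mu_i(A)$.
3. Use Campbell's theorem to bound the mean distance between the two series by $\int_0^\infty|U_1^{-1}-U_2^{-1}|$.
4. Show that this integral equals $\int_0^\infty|U_1-U_2|$.

The last step only undoes the inversion made in the first, and counting jumps removes both. It also replaces the mapping theorem by the definition of a Poisson random measure, and Campbell's theorem by (3). The one technical point left is that the integral of a monotone function is the limit of its Riemann sums.

### 3.3. An exact expression

The next result plays no role in the proof of Theorem 1. It shows exactly what the two bounds discard. Let

$$\psi_i(\lambda)=\int_{\mathbb R^+}(1-e^{-\lambda s})\,\nu_i(ds\times A),\qquad\lambda>0.$$

It is standard that $\mathbb Ee^{-\lambda\tilde\mu_i(A)}=e^{-\psi_i(\lambda)}$, and that there is a subordinator $L_i$ with $\mathbb Ee^{-\lambda L_i(t)}=e^{-t\psi_i(\lambda)}$ for all $t\ge0$; see Kingman [11]. Take $L_1$, $L_2$ and a uniform variable $T$ on $[0,1]$ to be independent, and put $Z=L_1(T)+L_2(1-T)$.

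**Proposition 3.** *Under the hypotheses of Theorem 1, let $D=U_1-U_2$ on $\mathbb R^+$ and $D=0$ elsewhere. Then*

$$\mathcal W(\tilde\mu_1(A),\tilde\mu_2(A))=\int_0^\infty|\mathbb E\,D(x-Z)|\,dx.$$

Moving the absolute value outside the integral gives $g_\ell(A)$, and moving it inside the expectation gives $g_u(A)$. This is a second proof of Theorem 1, which uses Laplace transforms in place of a coupling. The linear interpolation of Lévy measures behind $Z$ is taken from Houdré, Pérez-Abreu and Surgailis [9], and Proposition 3 may be seen as a version of their interpolation identity for distribution functions. See Last [12] for related perturbation formulas, and Autran [1] for Wasserstein expansions obtained by interpolation when a Gaussian component is present.

## 4. Proofs

### 4.1. Proof of Theorem 1

Let $\mathcal N_i$ be the Poisson random measure of $\tilde\mu_i$, and let $M_i(u)=\mathcal N_i((u,\infty)\times A)$ count the jumps in $A$ that exceed $u$. By (1) and (2),

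$$\tilde\mu_i(A)=\int_0^\infty M_i(u)\,du.$$

For $u_1>\dots>u_k>0$, the variables $M_i(u_1)$ and $M_i(u_j)-M_i(u_{j-1})$, $2\le j\le k$, are counts of disjoint sets. They are therefore independent and Poisson, with means $U_i(u_1)$ and $U_i(u_j)-U_i(u_{j-1})$. The same holds with $N(U_i(\cdot))$ in place of $M_i$, so these two processes have the same finite-dimensional distributions.

Both processes have nonnegative nonincreasing paths. For any such path $f$, the sum $n^{-1}\sum_{j\ge1}f(j/n)$ lies between $\int_{1/n}^\infty f$ and $\int_0^\infty f$, and so converges to $\int_0^\infty f$. The integral is thus a measurable function of the values of the path at the rationals, and

$$\tilde\mu_i(A)\overset{\mathrm d}{=}X_i:=\int_0^\infty N(U_i(u))\,du.$$

By Tonelli's theorem and (2), $\mathbb EX_i=\int_0^\infty U_i(u)\,du=\int_{\mathbb R^+}s\,\nu_i(ds\times A)<\infty$.

Now use the same process $N$ for $i=1,2$. Then $(X_1,X_2)$ is a coupling, and Tonelli's theorem and (3) give

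$$\mathcal W(\tilde\mu_1(A),\tilde\mu_2(A))\le\mathbb E|X_1-X_2|\le\int_0^\infty\mathbb E\big|N(U_1(u))-N(U_2(u))\big|\,du=g_u(A). \tag{4}$$

For the lower bound, every coupling $(Z_1,Z_2)$ satisfies $\mathbb E|Z_1-Z_2|\ge|\mathbb EZ_1-\mathbb EZ_2|=g_\ell(A)$. $\square$

### 4.2. Proof of Corollary 2

By (2), $g_\ell(A)=|\int_0^\infty(U_1-U_2)|$. If the tails are ordered, this equals $g_u(A)$, and Theorem 1 gives the claim.

Otherwise there are $u,v>0$ such that the open intervals $(U_2(u),U_1(u))$ and $(U_1(v),U_2(v))$ are both nonempty. With positive probability $N$ jumps in each of them. On this event, by right-continuity of the tails, $N(U_1(\cdot))-N(U_2(\cdot))$ is at least $1$ on a right neighbourhood of $u$ and at most $-1$ on a right neighbourhood of $v$. Since $g_u(A)<\infty$, the second inequality in (4) is then strict. $\square$

### 4.3. Proof of Proposition 3

Let $S_i(x)=\mathbb P(\tilde\mu_i(A)>x)$, and write $\hat f(\lambda)=\int_0^\infty e^{-\lambda x}f(x)\,dx$ for $\lambda>0$. Integrating $1-e^{-\lambda s}=\lambda\int_0^se^{-\lambda u}\,du$ against $\nu_i(ds\times A)$ gives $\psi_i=\lambda\hat U_i$. Integrating it against the law of $\tilde\mu_i(A)$ gives $1-e^{-\psi_i}=\lambda\hat S_i$. Hence

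$$\hat S_1-\hat S_2=\frac{e^{-\psi_2}-e^{-\psi_1}}{\lambda}=\frac{\psi_1-\psi_2}{\lambda}\int_0^1e^{-t\psi_1-(1-t)\psi_2}\,dt=\hat D\;\mathbb Ee^{-\lambda Z}.$$

Since $D$ is integrable and $Z\ge0$, Fubini's theorem shows that $x\mapsto\mathbb ED(x-Z)$ is defined almost everywhere, is integrable, and has the right-hand side as its Laplace transform. An integrable function on $\mathbb R^+$ is determined almost everywhere by its Laplace transform. Therefore $S_1(x)-S_2(x)=\mathbb ED(x-Z)$ for almost every $x>0$. The result follows from the formula of Dall'Aglio [5], by which $\mathcal W$ is the $L^1$ distance between the two distribution functions. $\square$
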